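# Deconvolution of Eigenvalue Densities on Spaces of Positive Definite Matrices: The Gain from Symmetry under Gaussian Mixture Errors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In diffusion tensor imaging, common summaries such as mean diffusivity and fractional anisotropy depend on a positive definite matrix only through its eigenvalues. The space $\mathcal P_m$ of $m\times m$ positive definite matrices has dimension $d=m(m+1)/2$, whereas there are only $m$ eigenvalues. One may therefore hope to recover the eigenvalue distribution from noisy data much faster than the whole distribution.

Kim and Richards [9] constructed a deconvolution estimator on $\mathcal P_m$ whose squared $L^2$ risk is $O(n^{-2\sigma/(2\sigma+2\beta+d)})$ for densities of Sobolev smoothness $\sigma$ and errors of polynomial smoothness $\beta$. Haff, Kim, Koo and Richards [6] gave a logarithmic lower bound for Wishart errors, with the proof written out for $m=2$, and studied an estimator of the eigenvalue density numerically. Lower bounds are also known for supersmooth errors on the hyperbolic plane [8] and for error-free data on symmetric spaces of non-compact type [1]. For error-free invariant data on a compact manifold, Tahmasebi and Jegelka [13] give upper bounds in which the dimension of the orbit space replaces that of the manifold. This suggests that a symmetry group of dimension $\ell$ should lower $d$ to $d-\ell$ in the rate of [9].

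We show that the correct reduction is $\min(\beta,\ell)$. The result holds on the Sobolev balls of [9], for every closed subgroup of the orthogonal group, and for errors that are Gaussian mixtures of order $\beta$. This class, defined in Section 2, contains the polynomially smooth examples of [9] and the error-free case. For the eigenvalue density, where $\ell=m(m-1)/2$, the minimax rate is

$$n^{-\frac{2\sigma}{2\sigma+\beta+d}}\ \ (\beta<\ell),\qquad \Big(\frac{\log n}{n}\Big)^{\frac{2\sigma}{2\sigma+2\beta+m}}\ \ (\beta=\ell),\qquad n^{-\frac{2\sigma}{2\sigma+2\beta+m}}\ \ (\beta>\ell).$$

Thus symmetry improves the rate only when the data contain errors. The reason is that averaging over rotations does little for a nearly scalar matrix. A Sobolev ball allows the population to concentrate near the scalar matrices, and only the error moves the observations away from them.

For the same errors, we find the minimax rate for the eigenvalue density under tail conditions on the log-determinant. When $\beta>\ell$, $2\sigma>m$, and the error transform is asymptotic to a power, we also find the exact asymptotic minimax risk on the whole Sobolev ball. The proofs use the classical methods of Assouad and Pinsker [12, 14], the latter in the localized form familiar from [4], together with volume estimates for tubes around orbits.

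## 2 Preliminaries

Throughout, $m\ge2$ and $\sigma,Q>0$.

$K$: The orthogonal group $O(m)$, acting on $\mathcal P_m$ by $w\mapsto k'wk$.

$L$: A closed subgroup of $K$, of dimension $\ell$, with Haar probability measure $\mathrm dk$.

$\Pi f(w)=\int_L f(k'wk)\,\mathrm dk$: The $L$-average of $f$.

$\|\cdot\|$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$: The $L^2$ norm, inner product and $L^1$ norm for the invariant measure $\mathrm d_*w=|w|^{-(m+1)/2}\prod_{i\le j}\mathrm dw_{ij}$. Densities and volumes refer to this measure.

$a\ll b$: $a\le Cb$, where $C$ depends only on the fixed parameters and the error distribution. We write $a\asymp b$ if $a\ll b\ll a$.

### The Geometry of $\mathcal P_m$

We use the metric $\operatorname{tr}((w^{-1}\mathrm dw)^2)$ and its Laplacian $\Delta\ge0$. A ball $B(x,r)$ has volume between $cr^d$ and $Cr^de^{Cr}$.

The coordinates $u=m^{-1/2}\log|w|$ and $z=|w|^{-1/m}w$ identify $\mathcal P_m$ with the Riemannian product $\mathbb R\times\mathcal{SP}_m$, where $\mathcal{SP}_m=\{z:|z|=1\}$. We write $\mathrm d_*w=\mathrm du\,\mathrm dz$. The scalar matrices form the *axis*, and $\varrho(w)$ is the distance from $w$ to the axis.

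Let $\mathcal C=\{a\in\mathbb R^m:a_1>\dots>a_m\}$. A $K$-invariant function $f$ is a function of the ordered log-eigenvalues $a$, and by [11, Theorem 3.2.17],

$$\int f\,\mathrm d_*w=\int_{\mathcal C}f D\,\mathrm da,\qquad D(a)=\frac{\pi^{m(m+1)/4}}{\prod_{j=1}^m\Gamma(j/2)}\prod_{i<j}2\sinh\frac{a_i-a_j}2.\tag{2.1}$$

If $X$ has density $f$ and $L=K$, then the log-eigenvalues of $X$ have Lebesgue density $D\cdot\Pi f$. In this case we call $\Pi f$ the *eigenvalue density*.

### Spherical Functions and the Heat Kernel

As in [9], $h_s$ denotes the zonal spherical function with parameter $s$ in the Plancherel spectrum $\mathbb C^m(\rho)$, and $\mathrm d_*s$ is the Plancherel measure. We have $\Delta h_s=\lambda_sh_s$, with $\lambda_s\ge m(m^2-1)/48$. The function $g\mapsto h_s(g'g)$ is positive definite on $GL(m,\mathbb R)$. Its modulus is at most $1$ and depends only on $z$. Moreover [7, Chapter IV],

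$$\int_Kh_s(x^{1/2}k'wkx^{1/2})\,\mathrm dk=h_s(x)h_s(w).\tag{2.2}$$

Let $g_t(x,y)$ be the kernel of the Markov semigroup $P_t=e^{-t\Delta}$. For $0<t\le1$ and each fixed $j\ge0$, the Gaussian estimates of [5, 10] give

$$g_t(x,y)\gg t^{-d/2}e^{-C\operatorname{dist}(x,y)^2/t},\qquad|\partial_t^jg_t(x,y)|\ll t^{-j-d/2}e^{-c\operatorname{dist}(x,y)^2/t}.\tag{2.3}$$

### The Error Distributions

For a $K$-invariant random matrix $\varepsilon$, put $\widehat{f_\varepsilon}(s)=\mathbb E\,\overline{h_s(\varepsilon)}$.

**Definition.** The error $\varepsilon$ is a *Gaussian mixture of order* $\beta\ge0$ if it is the diffusion with semigroup $P_t$, started at $\mathbf I_m$ and stopped at an independent time $S\in[0,\infty)$ such that

$$\mathbb P(S\le t)\asymp t^{\beta/2},\qquad0<t\le1.\tag{2.4}$$

Then $\widehat{f_\varepsilon}(s)=F(\lambda_s)$, where $F(\lambda)=\mathbb Ee^{-\lambda S}=\int_0^\infty\lambda e^{-\lambda t}\,\mathbb P(S\le t)\,\mathrm dt\asymp(1+\lambda)^{-\beta/2}$. So $\beta$ has the same meaning as in [9, Theorem 1].

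## 3 Symmetrized Deconvolution on $\mathcal P_m$

Let $X$ have density $f$ and be independent of $\varepsilon$, whose distribution is known. We observe a random sample $Y_1,\dots,Y_n$ from

$$Y=X^{1/2}\varepsilon X^{1/2}.\tag{3.1}$$

For a Gaussian mixture error, $Y$ has density $\widetilde f=F(\Delta)f=\mathbb EP_Sf$. We use the tilde for this operator on any function.

The order of the factors in (3.1) is that of [6], and it matches the convolution formula used in [9]. The model is printed in [9] as $\varepsilon^{1/2}X\varepsilon^{1/2}$. All our results for $L=K$ hold for either order, because the two products have the same eigenvalues, and have the same distribution when $X$ is $K$-invariant.

### The Estimator

The estimator $f_X^n$ of [9], with cut-off $T$, is the sample mean of the kernel of $\mathbf 1_{[0,T)}(\Delta)F(\Delta)^{-1}$ evaluated at $(\cdot,Y_i)$. We use $\Pi f_X^n$. For $L=K$, this is the estimator of [6, Section 5],

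$$\Pi f_X^n(w)=\int_{\lambda_s<T}\frac1{n\widehat{f_\varepsilon}(s)}\sum_{i=1}^n\overline{h_s(Y_i)}\,h_s(w)\,\mathrm d_*s.\tag{3.2}$$

### The Minimax Risk

$\mathcal F_0$: The smooth probability densities with $\|\Delta^{\sigma/2}f\|^2<Q$, that is, the densities in the class $H_\sigma(\mathcal P_m,Q)$ of [9].

$\mathcal F_q$, $0<q\le\infty$: The members of $\mathcal F_0$ with $\mathbb P(|u(X)|>R)\le(A/R)^q$ for all $R>A$, where $A>0$ is fixed. For $q=\infty$ this means $|u(X)|\le A$.

Taking the infimum over all estimators, we define

$$\mathcal R_n(L,q)=\inf_{f_n}\sup_{f\in\mathcal F_q}\mathbb E\|f_n-\Pi f\|^2 .$$

Our lower bounds use only $L$-invariant densities. The three theorems below therefore also hold when $f$ is known to be $L$-invariant.

## 4 Minimax Rates of Convergence

**Theorem 1.** Let $\varepsilon$ be a Gaussian mixture of order $\beta$, and let $L$ be any closed subgroup of $K$. Then

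$$\mathcal R_n(L,0)\asymp n^{-2\sigma/(2\sigma+2\beta+d-\min(\beta,\ell))},$$

except that $n$ is replaced by $n/\log n$ when $\beta=\ell>0$. The rate is attained by $\Pi f_X^n$ with a suitable cut-off.

**Example.** If $S/\gamma$ has the gamma distribution with shape $\beta/2$, then $\widehat{f_\varepsilon}(s)=(1+\gamma\lambda_s)^{-\beta/2}$. This is the family in [9, (4.8)]. Take $m=3$. With $L$ trivial, the rate $n^{-2\sigma/(2\sigma+2\beta+6)}$ of [9] is optimal for the whole density. For the eigenvalue density, the denominator of the exponent becomes $2\sigma+\beta+6$ when $\beta<3$, and $2\sigma+2\beta+3$ when $\beta>3$.

Taking $S=0$ shows that no rotational symmetry improves the error-free rate of [9]:

**Corollary.** If $\varepsilon=\mathbf I_m$, then $\mathcal R_n(L,0)\asymp n^{-2\sigma/(2\sigma+d)}$ for every $L$, including $L=K$.

For the eigenvalue density, the upper bound does not require a Gaussian mixture.

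**Proposition.** Let $L=K$, and let $\varepsilon$ be any $K$-invariant error with $|\widehat{f_\varepsilon}(s)|^{-2}\asymp\lambda_s^\beta$ on $\mathbb C^m(\rho)$. With a suitable cut-off, the risk of (3.2) is at most a constant times the rate in Theorem 1, uniformly on $\mathcal F_0$.

### The Tails of the Determinant

The least favorable densities in Theorem 1 lie along long stretches of the axis. A tail condition limits this effect by a precise amount.

**Theorem 2.** Let $\varepsilon$ be a Gaussian mixture of order $\beta$, let $\ell=m(m-1)/2$, and let $0<q\le\infty$. Put $\tau=q/(2q+1)$, with $\tau=\frac12$ if $q=\infty$, and $\alpha=\beta+\tau(2\sigma+d-1)$. Then

$$\mathcal R_n(K,q)\asymp n^{-2\sigma/(2\sigma+2\beta+d-\min(\alpha,\ell))},$$

except that $n$ is replaced by $n/(\log n)^{1-\tau}$ when $\alpha=\ell$. The rate is attained by (3.2) with a suitable cut-off.

**Example.** For error-free $3\times3$ data and $q<\infty$, the three-dimensional rate $n^{-2\sigma/(2\sigma+3)}$ is attainable if and only if $q(2\sigma-1)>3$.

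### The Exact Constant

**Theorem 3.** Let $\varepsilon$ be a Gaussian mixture of order $\beta>m(m-1)/2$, with $F(\lambda)\sim(\gamma\lambda)^{-\beta/2}$ as $\lambda\to\infty$, and let $2\sigma>m$. Then $\mu=\mathbb E[1/D(\varepsilon)]$ is finite. Put

$$b=2\beta+m,\qquad\kappa=\frac{2\gamma^\beta\mu}{(4\pi)^{m/2}\Gamma(m/2)},\qquad\Lambda=\Big(\frac{(\sigma+b)(2\sigma+b)Qn}{\sigma\kappa}\Big)^{1/(2\sigma+b)}.$$

As $n\to\infty$,

$$\mathcal R_n(K,0)\sim(1+2\sigma/b)\,Q\,\Lambda^{-2\sigma}.$$

The constant itself detects the threshold in Theorem 1. Indeed, $D\ll\varrho^{m(m-1)/2}$ near the axis and $\mathbb P(\varrho(\varepsilon)\le r)\gg r^\beta$ for $r\le1$. Hence $\mu=\infty$ whenever $\beta\le m(m-1)/2$.

## 5 Proofs of the Upper Bounds

We prove Theorems 1 and 2 together, with $q=\tau=0$ for Theorem 1. Put $\omega=2\sigma+d-1$, so that $\alpha=\beta+\tau\omega$, and put $r_j=2^{-j}$. Fix an integer $\nu\ge2(2\sigma+2\beta+d)$. Define

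$$\Xi(\delta)=\begin{cases}\delta^{\alpha-\ell},&\alpha<\ell,\\(\log(1/\delta))^{1-\tau},&\alpha=\ell>0,\\1,&\text{otherwise.}\end{cases}$$

Choose a negative power of two, $\delta=\delta_n$, such that

$$\delta^{2\sigma}\asymp n^{-1}\delta^{-2\beta-d+\ell}\,\Xi(\delta).\tag{5.1}$$

Both theorems assert that the minimax risk is of order $\delta^{2\sigma}$.

### Tubes around Orbits

Let $\mathcal T_r(x)$ be the open $r$-neighborhood of the $L$-orbit of $x$, and let $v_r(x)$ be its volume. Put

$$U_r=r^{d-\ell}/v_r,\qquad G_t(y)=\int_Lg_t(k'yk,y)\,\mathrm dk=\|\Pi g_{t/2}(\cdot,y)\|^2.$$

These functions are $L$-invariant and depend only on $z$.

**Lemma 1.** The following hold uniformly for $0<\delta\le1$.

(a) $v_{2\delta}\ll v_\delta$, and $U_\delta(y)\ll e^{C\operatorname{dist}(x,y)/\delta}U_\delta(x)$.

(b) $U_\delta\ll\delta^{-\ell}$. If $\max(\delta,\varrho(x))\le r\le1$, then $v_\delta(x)\ll r^\ell\delta^{d-\ell}$.

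(c) For $R\ge\delta$, a $\delta$-separated family of orbits in $\mathcal T_R(x)$ has $O(e^{CR}(R/\delta)^{d-\ell})$ members.

(d) $P_tU_\delta\ll U_{\max(\delta,\sqrt t)}$ for $0\le t\le1$, and $P_tU_\delta\ll1$ for $t\ge1$.

(e) $G_{\delta^2}\ll\delta^{\ell-d}U_\delta$.

*Proof.* (a) Take a maximal $2\delta$-separated subset of the orbit. The $\delta$-balls about its points are disjoint and lie in $\mathcal T_\delta(x)$, while the $4\delta$-balls cover $\mathcal T_{2\delta}(x)$. This gives the first claim. If $\operatorname{dist}(x,y)\le\delta$, then $\mathcal T_\delta(x)\subset\mathcal T_{2\delta}(y)$, and iteration along a geodesic gives the second.

(b) The tube contains a $\delta$-ball, which gives the first claim. For the second, the map $k\mapsto k'xk$ is $Cr$-Lipschitz, and $L$ is covered by $O((r/\delta)^\ell)$ balls of radius $\delta/r$.

(c) The curvature of $\mathcal P_m$ is bounded below. Its quotient by a compact group of isometries is an Alexandrov space with the same lower bound [2, Proposition 10.2.4]. The quotient has dimension $d-\ell$, since a matrix with distinct eigenvalues has a finite stabilizer. By the Bishop–Gromov inequality [2, Theorem 10.6.6], concentric balls of radii $3R$ and $\delta/2$ in the quotient have Hausdorff measures in a ratio $O(e^{CR}(R/\delta)^{d-\ell})$. Apply this to the disjoint $\delta/2$-balls about the given orbits.

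(d) For $t\le\delta^2$, use (a) and (2.3). For larger $t$, let $R\ge\delta$. By (c), $\mathcal T_{3R}(x)$ is covered by $O(e^{CR}(R/\delta)^{d-\ell})$ tubes $\mathcal T_{\delta/2}(x_i)$. On such a tube $v_\delta\ge v_{\delta/2}(x_i)$, so the integral of $1/v_\delta$ over it is at most $1$. Hence

$$\int_{\mathcal T_{3R}(x)}U_\delta\ll e^{CR}R^{d-\ell}.$$

By invariance, $\int_{B(x,R)}U_\delta\le\int_{B(y,2R)}U_\delta$ for every $y\in\mathcal T_R(x)$. Integrating over $y$ and using Fubini's theorem, we obtain

$$v_R(x)\int_{B(x,R)}U_\delta\ll e^{CR}R^{2d-\ell}.$$

For $r=\sqrt t\in[\delta,1]$, apply this with $R=r,2r,\dots$. Since $v_{jr}\ge v_r$, (2.3) gives

$$P_tU_\delta(x)\ll\frac{r^{-d}}{v_r(x)}\sum_{j\ge1}e^{-c(j-1)^2+Cj}(jr)^{2d-\ell}\ll U_r(x).$$

For $t\ge1$, use $P_t=P_{t-1}P_1$ and $U_1\ll1$.

(e) By (2.3), for $x\in B(y,\delta)$,

$$G_{\delta^2}(y)\ll\delta^{-d}\int_Le^{-c\operatorname{dist}(k'yk,x)^2/\delta^2}\,\mathrm dk.$$

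The right side is $L$-invariant in $x$, so the inequality holds on $\mathcal T_\delta(y)$. Integration over $x$ gives $v_\delta(y)G_{\delta^2}(y)\ll1$. ∎

**Lemma 2.** Let $L=K$ and $0<r\le1$. Then $U_r\ll1/D$ and $U_r\in L^2(\mathcal{SP}_m)$. The set $\{z:r^\ell U_r(z)>t\}$ has measure $O(r^{d-1}t^{-2})$. If $m\ge3$, then also $\int(r^\ell U_r)^2\,\mathrm dz\ll r^{d-1}$.

*Proof.* Fix a closed ball $E$ inside $\mathcal C\cap\{|a|<1\}$. The tube about a matrix with log-eigenvalues $a$ contains all matrices with log-eigenvalues in $a+rE$. By (2.1),

$$U_r\ll\prod_{i<j}\Big(\sinh\frac{a_i-a_j+cr}2\Big)^{-1}.$$

This proves the first two claims.

For $m\ge3$, use (2.1) and rescale the gaps as $x_i=(a_i-a_{i+1})/r$. Retaining only the factors for adjacent pairs and the pair $(1,m)$, we find

$$\int U_r^2\,\mathrm dz\ll r^{m-1-\ell}\int_{\mathbb R_+^{m-1}}\frac{\mathrm dx}{(1+\sum x_i)\prod(1+x_i)}\ll r^{m-1-\ell}.$$

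Since $d=\ell+m$, this is the last claim, and Chebyshev's inequality gives the third.

For $m=2$, the set in the third claim lies in $\{\sinh\frac{a_1-a_2}2<Cr/t\}$. By (2.1), its measure is $O(r^2/t^2)$. ∎

### The Upper Bounds in Theorems 1 and 2

Take $T=\delta^{-2}$. The squared bias of $\Pi f_X^n$ is at most $Q\delta^{2\sigma}$. The kernel of the estimator is obtained from $g_{\delta^2/2}(\cdot,y)$ by the multiplier $\mathbf 1_{\{\lambda<T\}}e^{\delta^2\lambda/2}/F(\lambda)\ll\delta^{-\beta}$, which commutes with $\Pi$. By Lemma 1(e), the integrated variance is

$$O\big(n^{-1}\delta^{-2\beta-d+\ell}\,\mathbb EU_\delta(Y)\big).$$

In view of (5.1), it suffices to prove

$$\mathbb EU_\delta(Y)\ll\Xi(\delta).\tag{5.2}$$

Write $\delta=r_J$. Let $\pi_i=\mathbb P(r_i<\sqrt S\le2r_i)$ for $1\le i<J$, and let $\pi_J=\mathbb P(\sqrt S\le2r_J)$. Lemma 1(d) and (2.4) give

$$\mathbb EU_\delta(Y)\ll1+\sum_{i=1}^J\pi_i\,\mathbb EU_{r_i}(X),\qquad\sum_{i\ge j}\pi_i\ll r_j^\beta.\tag{5.3}$$

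For $q=0$, (5.2) now follows from $U_{r_i}\ll r_i^{-\ell}$. This argument applies to every distribution of $X$, including $X=\mathbf I_m$.

Now let $L=K$ and $q>0$. Let $H_j$ be the heat operator of $\mathcal{SP}_m$ at time $r_j^2$, acting in the variable $z$. The polynomial $\Psi(x)=((1-x^4)^\nu-(1-x)^\nu)/x$ is divisible by $(1-x)^\nu$. Since $H_{j-1}=H_j^4$,

$$f=\big(1-(1-H_0)^\nu\big)f+\sum_{j=1}^iH_j\Psi(H_j)f+(1-H_i)^\nu f.$$

The first operator on the right contains a factor $H_0$. By Lemma 1(d), $H_jU_{r_i}\ll U_{r_j}$ for $j\le i$. Setting $W_j=|\Psi(H_j)f|+|(1-H_j)^\nu f|$, we obtain

$$\mathbb EU_{r_i}(X)\ll1+\sum_{j=1}^i\langle W_j,U_{r_j}\rangle.\tag{5.4}$$

Write $\|W_j\|=c_jr_j^\sigma$. The spectral theorem and the bound $\sum_jr_j^{-2\sigma}\min(1,r_j^2\lambda)^{2\nu}\ll\lambda^\sigma$ give $\sum c_j^2\ll1$.

Suppose that $q<\infty$. For each fixed $u$, $H_j$ is a contraction of $L^1(\mathrm dz)$. So for $E\subset\mathcal{SP}_m$, splitting at $|u|=R$ gives

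$$\int_{\mathbb R\times E}W_j\ll\inf_{R>0}\big\{R^{-q}+(R|E|)^{1/2}c_jr_j^\sigma\big\}\ll\big(|E|c_j^2r_j^{2\sigma}\big)^\tau.$$

Apply this to the level sets of the bounded function $r_j^\ell U_{r_j}$. By Lemma 2 and $2\tau<1$,

$$\langle W_j,U_{r_j}\rangle\ll c_j^{2\tau}r_j^{\tau\omega-\ell}\int_0^Ct^{-2\tau}\,\mathrm dt\ll c_j^{2\tau}r_j^{\tau\omega-\ell}.$$

If $q=\infty$ and $m\ge3$, the same final bound follows from Lemma 2 and the Cauchy–Schwarz inequality, since $W_j$ vanishes for $|u|>A$.

In these cases, (5.3) and (5.4) yield

$$\mathbb EU_\delta(Y)\ll1+\sum_{j=1}^Jc_j^{2\tau}r_j^{\alpha-\ell}\ll\Xi(\delta),$$

where Hölder's inequality is used when $\alpha=\ell$. Finally, if $q=\infty$ and $m=2$, then $\alpha>\ell$ already holds for a large finite $q$, and $\mathcal F_\infty\subset\mathcal F_q$. ∎

### A Comparison Inequality

Let $L=K$. By the Plancherel formula,

$$G_t(y)=\int e^{-t\lambda_s}|h_s(y)|^2\,\mathrm d_*s.\tag{5.5}$$

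**Lemma 3.** Let $V(y)=\int\Phi(\lambda_s)|h_s(y)|^2\,\mathrm d_*s$, where $\Phi\ge0$ is bounded, measurable and of bounded support. Let $\varepsilon$ be a Gaussian mixture. Let $\varepsilon_1$ be a $K$-invariant error with $|\widehat{f_{\varepsilon_1}}(s)|\le C_0F(\lambda_s)$ on $\mathbb C^m(\rho)$. For every $X$ independent of $\varepsilon_1$,

$$\mathbb EV(X^{1/2}\varepsilon_1X^{1/2})\le C_0\,\mathbb EV(\varepsilon).$$

*Proof.* Products and mixtures of positive definite functions are positive definite. Thus $V$ defines a continuous, bi-invariant, positive definite function on $SL(m,\mathbb R)$. It is square integrable, since $V\ll G_1\ll U_1$. Its spherical Plancherel transform on $\mathcal{SP}_m$ is therefore nonnegative. The transform is also integrable: invert $P_tV$ at $\mathbf I_m$ and let $t\to0$.

Hence $V=\int h_s\,M(\mathrm ds)$ for a finite positive measure $M$ on $\mathbb C^m(\rho)$. By (2.2) and $|h_s|\le1$, the left side of the asserted inequality is at most $C_0\int F(\lambda_s)\,M(\mathrm ds)=C_0\,\mathbb EV(\varepsilon)$. ∎

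*Proof of the Proposition.* Take $T=\delta^{-2}$ and $\Phi=\mathbf 1_{[0,T)}$. The squared bias is at most $Q\delta^{2\sigma}$, and the variance is $O(n^{-1}\delta^{-2\beta}\mathbb EV(Y))$. By (5.5) and Lemma 1(e), $V\ll\delta^{-m}U_\delta$. Use Lemma 3 to compare the given error with a Gaussian mixture of order $\beta$, and then apply (5.2) with $X=\mathbf I_m$. ∎

## 6 Proofs of the Lower Bounds

We use Assouad's lemma [14, Theorem 2.12] in the following form. Suppose that the functions $\psi_i$ have disjoint supports and satisfy $|\psi_i|\le f_0/2$. Suppose also that every $f_0+\sum\xi_i\psi_i$, $\xi_i\in\{0,1\}$, is an $L$-invariant member of $\mathcal F_q$. If

$$\max_i\int\widetilde\psi_i^{\,2}/\widetilde f_0\ll1/n,\tag{6.1}$$

then $\mathcal R_n(L,q)\gg\sum\|\psi_i\|^2$. Indeed, (6.1) keeps the Hellinger affinity between neighboring $n$-sample distributions bounded away from zero. Note that the integrand in (6.1) is at most $|\widetilde\psi_i|$.

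### Invariant Perturbations

**Lemma 4.** Let $0<\delta\le1$, $\chi\in C_c^\infty(\mathcal P_m)$, $\psi=(\delta^2\Delta)^\nu\chi$, and $M=\|\chi\|_1+\|\psi\|_1$. Then

$$\|\widetilde\psi\|\ll\delta^\beta(\|\chi\|+\|\psi\|),\qquad\|\widetilde\psi\|_1\ll\delta^\beta M.$$

The integral of $|\widetilde\psi|$ outside the $\sqrt\delta$-neighborhood of the support of $\chi$ is $O(\delta^{\nu/2}M)$.

*Proof.* The first bound follows from $F(\lambda)(\delta^2\lambda)^\nu\ll\delta^\beta(1+(\delta^2\lambda)^\nu)$. By (2.3),

$$\|P_t\psi\|_1\ll M\min\big\{1,(\delta^2/\min(t,1))^\nu\big\},$$

and averaging with (2.4) gives the second. For the last claim, this inequality handles $t>\delta^{3/2}$. For $t\le\delta^{3/2}$, the heat kernel has mass $O(e^{-c/\sqrt\delta})$ beyond distance $\sqrt\delta$. ∎

Fix a smooth even function $\zeta$ that equals $1$ on $[-\frac12,\frac12]$, is positive on $(-1,1)$, and vanishes elsewhere. Let $\chi_x$ be the indicator of $\mathcal T_{2\delta}(x)$, smoothed by the probability kernel proportional to $\zeta(\operatorname{dist}/\delta)$. This function is $L$-invariant, equals $1$ on $\mathcal T_\delta(x)$, and vanishes outside $\mathcal T_{3\delta}(x)$. It satisfies $|\Delta^j\chi_x|\ll\delta^{-2j}$ for each $j$.

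Put $\phi_x=(\delta^2\Delta)^\nu\chi_x$. Then

$$\int\phi_x=0,\qquad|\phi_x|\ll1,\qquad\|\phi_x\|^2\asymp\|\chi_x\|^2\asymp v_\delta(x).$$

Only the lower bound on $\|\phi_x\|$ needs explanation. The coordinate $u$ varies by at most $6\delta$ on the support of $\chi_x$, so Poincaré's inequality in $u$ gives $\langle\Delta\chi_x,\chi_x\rangle\gg\delta^{-2}\|\chi_x\|^2$. Jensen's inequality for the spectral measure then gives $\|\phi_x\|\gg\|\chi_x\|$.

Our $\psi_i$ will be multiples of $\phi_{x_i}$ for $7\delta$-separated orbits. Their supports are disjoint, and $\|\Delta^\nu\psi_i\|\ll\delta^{-2\nu}\|\psi_i\|$. By interpolation,

$$\Big\|\Delta^{\sigma/2}\sum\xi_i\psi_i\Big\|^2\ll\delta^{-2\sigma}\sum\|\psi_i\|^2.\tag{6.2}$$

### Densities Concentrated near the Axis

When $q=0$, set $A=1$. Let $Z(r,R)=\{\varrho\le r,\ |u|\le R\}$, and let $e_{r,R}$ be the $K$-invariant density proportional to $\zeta(\varrho/r)\zeta(u/R)$. For $r\le1$, $R\ge A$ and each fixed $t\ge0$,

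$$e_{r,R}\asymp\frac1{Rr^{d-1}}\ \text{ on }Z(r/2,R/2),\qquad\|\Delta^{t/2}e_{r,R}\|^2\ll\frac{r^{-2t}}{Rr^{d-1}}.$$

Fix a smooth $K$-invariant density $f_*$ supported in $\{|u|\le A\}$, with $\|\Delta^{\sigma/2}f_*\|^2\le Q/4$. To obtain one, smooth the uniform density on $Z(r,A/2)$, for large $r$, with a fixed radial kernel.

Let $\eta>0$ be small; the implied constants in this section do not depend on $\eta$. For an integer $J\ge1$, put

$$p(r)=\eta(r^\omega/J)^\tau,\qquad R(r)=A(J/r^\omega)^{1-2\tau}.$$

These choices give

$$\|\Delta^{t/2}(p(r)e_{r,R(r)})\|\ll\eta J^{-1/2}r^{\sigma-t}.\tag{6.3}$$

They also give $p(r)=\eta(A/R(r))^q$ for $q<\infty$, and $R(r)=A$ for $q=\infty$.

### The Case $\alpha<\ell$

Take $J=1$, $r=8\delta$, $p=p(r)$, $R=R(r)$, and $f_0=(1-p)f_*+pe_{r,R}$. Choose $\asymp R/\delta$ points $x_i$ on the axis, spaced $7\delta$ apart, with $|u|\le R/4$. Their orbits are single points.

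Set $\psi_i=cp(R\delta^{d-1})^{-1}\phi_{x_i}$, with $c$ small enough that $|\psi_i|\le f_0/2$. Then

$$\sum\|\psi_i\|^2\asymp\frac{p^2}{R\delta^{d-1}}\asymp\eta^2\delta^{2\sigma}.$$

For small $\eta$, the perturbed densities satisfy the Sobolev condition by (6.2) and (6.3). They are at most $2f_0$, so they also satisfy the tail condition. By Lemma 4,

$$\|\widetilde\psi_i\|_1\ll\delta^{\beta+1}p/R\ll\delta^{\beta+1+(1-\tau)\omega}=\delta^{2\sigma+2\beta+d-\alpha}\asymp1/n.$$

This proves (6.1), and hence the lower bound.

### The Case $\alpha\ge\ell$

If $\alpha=\ell>0$, let $J=\lfloor\epsilon_0\log_2(1/\delta)\rfloor$, where $\epsilon_0\in(0,\frac12)$ is a small constant chosen below, independently of $\eta$. Otherwise let $J=1$. In both cases,

$$J^{-\tau}\sum_{j=1}^Jr_j^{\alpha-\ell}\asymp\Xi(\delta).\tag{6.4}$$

We first construct $f_0$ and lengths $R_j$ such that, for $1\le j\le J$,

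$$\widetilde f_0\gg y_j:=\frac{\eta J^{-\tau}r_j^\alpha}{R_jr_j^{d-1}}\quad\text{on }Z_j:=Z(r_j/3,R_j/3).\tag{6.5}$$

*Suppose that $q>0$ or $J=1$.* Put $p_j=p(r_j)$, $R_j=R(r_j)$ and $E_j=p_je_{r_j,R_j}$. Since $\sum p_j\ll\eta$, we may take

$$f_0=\Big(1-\sum p_j\Big)f_*+\sum E_j.$$

By (6.3) with $t=0$ and $t=2\sigma$, we have $|\langle\Delta^\sigma E_i,E_j\rangle|\ll\eta^2J^{-1}2^{-\sigma|i-j|}$. Hence $\|\Delta^{\sigma/2}\sum E_j\|\ll\eta$.

For $0<q<\infty$ and $R>A$, the mass of $\{|u|>R\}$ is at most the geometric sum $\sum_{R_j>R}p_j\ll\eta(A/R)^q$. For $q=\infty$ this mass is zero.

For $t\le r_j^2$, (2.3) gives $P_tE_j\gg p_j/(R_jr_j^{d-1})$ on $Z_j$. Since $\mathbb P(S\le r_j^2)\gg r_j^\beta$, (6.5) follows.

*Suppose instead that $q=0$ and $\beta=\ell>0$.* Let every $R_j$ equal $R=r_J^{-\omega}$, and take

$$f_0=(1-2\eta)f_*+\eta e_{r_J,R}+\eta e_{1,R}.$$

The last two terms have Sobolev norm $O(\eta)$. For $x\in Z_j$, the density $e_{r_J,R}$ gives mass $\gg r_j/R$ to $B(x,3r_j)$. By (2.3), $P_te_{r_J,R}(x)\gg r_j^{1-d}/R$ for $cr_j^2\le t\le r_j^2$. Because $\beta>0$, this range of $S$ has probability $\gg r_j^\beta$ when $c$ is small. Again (6.5) follows.

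Next we choose the orbits. Take a maximal $7\delta$-separated family in the shell

$$\{r_j/5\le\varrho\le r_j/4,\ |u|\le R_j/4\}.$$

The shell is covered by $O(R_j/r_j)$ balls of radius $r_j$ centered on the axis. By Lemma 1(c), the family has $O(N_j)$ members, where $N_j=(R_j/r_j)(r_j/\delta)^{d-\ell}$. Its $7\delta$-tubes cover the shell, whose volume is $\asymp N_jr_j^\ell\delta^{d-\ell}$. Each tube has volume $O(r_j^\ell\delta^{d-\ell})$, by Lemma 1(a) and (b). Consequently $\asymp N_j$ of the orbits satisfy $v_\delta\asymp r_j^\ell\delta^{d-\ell}$, and we retain these.

For each retained orbit, let $\psi_i$ be a multiple of $\phi_{x_i}$ with $\|\psi_i\|^2=y_j\delta^{-2\beta}/n$. For large $n$ we have $r_j\ge\delta^{\epsilon_0}$. So supports from different shells are disjoint, and the $\sqrt\delta$-neighborhood of each $\mathcal T_{3\delta}(x_i)$ lies in the corresponding $Z_j$. By (6.4) and (5.1),

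$$\sum\|\psi_i\|^2\asymp n^{-1}\delta^{-2\beta}\sum_jN_jy_j\asymp\eta\delta^{2\sigma}.$$

To check positivity, note that

$$\sup|\psi_i|^2\ll\|\psi_i\|^2/v_\delta(x_i)\ll\delta^{2\sigma}r_j^{1-d}.$$

On the other hand, $f_0\gg\eta\delta^{C\epsilon_0}$ on $Z_j$, where $C$ depends only on $\sigma$ and $m$. If $\epsilon_0$ is small enough, then $|\psi_i|\le f_0/2$ for large $n$. By (6.2) and the bounds on $f_0$, all the perturbed densities belong to $\mathcal F_q$ when $\eta$ is small.

Finally, split the integral in (6.1) into the parts inside and outside $Z_j$. Lemma 4 and (6.5) give

$$\int\widetilde\psi_i^{\,2}/\widetilde f_0\ll\delta^{2\beta}\|\psi_i\|^2/y_j+\delta^{\nu/2}\ll1/n.$$

This completes the proofs of Theorems 1 and 2. ∎

## 7 Proof of Theorem 3

Here $L=K$. Put $\vartheta(x)=(1-(x/\Lambda)^\sigma)_+$. The definition of $\Lambda$ gives

$$\frac\kappa n\int_0^\Lambda\vartheta(1-\vartheta)x^{b-1}\,\mathrm dx=Q\Lambda^{-2\sigma},\qquad\frac\kappa n\int_0^\Lambda\vartheta\,x^{b-1}\,\mathrm dx=\Big(1+\frac{2\sigma}b\Big)Q\Lambda^{-2\sigma}.\tag{7.1}$$

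### The Upper Bound

Write $\mathrm d_*w$ as $c_0$ times the Riemannian volume. If $y$ has distinct eigenvalues, its orbit has codimension $m$ and, by (2.1) and the coarea formula, Riemannian volume $D(y)/c_0$. Near the diagonal, the leading small-time term of $g_t$ is $c_0^{-1}(4\pi t)^{-d/2}e^{-\operatorname{dist}^2/4t}$. Laplace's method on the orbit gives

$$(4\pi t)^{m/2}G_t(y)\to1/D(y),\qquad t\to0.$$

By Lemma 1(e) and (5.2) with $X=\mathbf I_m$, the quantity $t^{m/2}\mathbb EG_t(\varepsilon)$ is bounded along $t=4^{-j}$. Since $\varepsilon$ has distinct eigenvalues almost surely, Fatou's lemma gives $\mu<\infty$. By Lemmas 1(e) and 2, $t^{m/2}G_t\ll1/D$. Dominated convergence now yields $\mathbb EG_t(\varepsilon)\sim\mu(4\pi t)^{-m/2}$. By (5.5) and Karamata's Tauberian theorem,

$$\int_{\lambda_s\le x^2}\mathbb E|h_s(\varepsilon)|^2\,\mathrm d_*s\sim\frac{\mu x^m}{(4\pi)^{m/2}\Gamma(1+m/2)},\qquad x\to\infty.\tag{7.2}$$

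Insert Pinsker's weight $\vartheta(\sqrt{\lambda_s})$ in (3.2), with $T=\Lambda^2$. The squared bias is at most $Q\Lambda^{-2\sigma}$. By Lemma 3 with $C_0=1$, and then (7.2), the variance is at most

$$\frac1n\int\frac{\vartheta(\sqrt{\lambda_s})^2}{F(\lambda_s)^2}\,\mathbb E|h_s(\varepsilon)|^2\,\mathrm d_*s\sim\frac\kappa n\int_0^\Lambda\vartheta^2x^{b-1}\,\mathrm dx.$$

The upper bound follows from (7.1).

### The Lower Bound

**The base density.** Fix a small $\eta>0$; constants may now depend on $\eta$. Let $f_0=(1-\eta)e_{r,R}+\eta e_{1/r,R}$. By (2.1),

$$\int_{\mathcal C\cap\{f_0>0\}}\widetilde f_0\,\mathrm da=\mathbb E\big[D(Y)^{-1};\,f_0(Y)>0\big].$$

As $R\to\infty$, we have $\|\Delta^{\sigma/2}f_0\|\to0$ and $\mathbb P(|u(Y)|<R)\to1$. Under $e_{r,R}$, the distribution of $z(Y)$ does not depend on $R$, and it converges to that of $z(\varepsilon)$ as $r\to0$. By Fatou's lemma we can fix $r$, and then $R$, so that the displayed integral exceeds $(1-2\eta)\mu$ and $\|\Delta^{\sigma/2}f_0\|<\eta\sqrt Q/2$.

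Since $\widetilde f_0$ is continuous, there are finitely many disjoint closed cubes $I\subset\mathcal C\cap\{f_0>0\}$ and numbers $y_I>0$ such that

$$\widetilde f_0\ge y_I\ \text{ on }I,\qquad\sum_Iy_I|I|=(1-2\eta)\mu.$$

**The perturbations.** On each cube, take the real orthonormal trigonometric basis $\{t_\xi\}$, indexed by frequencies $\xi\in2\pi|I|^{-1/m}\mathbb Z^m$. Take also a smooth cut-off $0\le\chi_I\le1$, supported in the interior of $I$, with mean value at least $1-\eta$. For $i=(I,\xi)$ with $\eta\Lambda\le|\xi|<\Lambda$, define the $K$-invariant functions

$$\psi_i^0=D^{-1/2}\chi_It_\xi,\qquad\psi_i=(|\xi|^{-2}\Delta)^\nu\psi_i^0.$$

On $K$-invariant functions, $D^{1/2}\Delta D^{-1/2}$ is $-\sum\partial^2/\partial a_j^2$ plus a smooth potential on $\mathcal C$. Hence $(|\xi|^{-2}\Delta)^j\psi_i^0=\psi_i^0+O(1/\Lambda)$ uniformly, for each fixed $j$. The spectral measure of $\psi_i^0$ for $|\xi|^{-2}\Delta$ therefore has mass at most $1$, has bounded moments of each order, and concentrates at $1$. Since $F(\lambda)\ll\lambda^{-\beta/2}$ and $2\nu>\beta$, it follows that, uniformly in $i$,

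$$\|\Delta^{\sigma/2}\psi_i\|^2\le(1+o(1))|\xi|^{2\sigma},\qquad\|\widetilde\psi_i\|^2\le(1+o(1))(\gamma|\xi|^2)^{-\beta}.\tag{7.3}$$

Bernstein's inequality for trigonometric polynomials and interpolation also give

$$\Big\|\Delta^{t/2}\sum\theta_i\psi_i\Big\|^2\ll\Lambda^{2t}\sum\theta_i^2,\qquad t=0,\sigma.\tag{7.4}$$

**The prior.** Put

$$v_i=y_I(\gamma|\xi|^2)^\beta/n,\qquad p_i=v_i\big((\Lambda/|\xi|)^\sigma-1\big)\ll\Lambda^{-2\sigma-m}.$$

Let $f_\theta=f_0+\sum\theta_i\psi_i$, where $\theta_i=\sqrt{p_i}\,\Theta_i$. The $\Theta_i$ are independent, with a common smooth, compactly supported density of mean $0$, variance $1$ and Fisher information at most $1+\eta$.

There are $O(\Lambda^m)$ indices, so $\sup|f_\theta-f_0|\ll\Lambda^{m/2-\sigma}\to0$. Also $\int\psi_i=0$, and $f_0$ is bounded below on the cubes. Thus, for large $n$, $f_\theta$ is a density, and $\widetilde f_\theta=(1+o(1))\widetilde f_0$ uniformly.

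By (7.3), a Riemann sum and (7.1),

$$\mathbb E\|\Delta^{\sigma/2}(f_\theta-f_0)\|^2\le(1-2\eta+o(1))Q.$$

This squared norm is a nonnegative quadratic form in the $\Theta_i$. It has bounded trace and, by (7.4), operator norm $O(\Lambda^{-m})$. Its variance therefore tends to zero, so $f_\theta\in\mathcal F_0$ with probability tending to one.

By (7.4), every $f_\theta$ lies in an $L^2$ ball of radius $C\Lambda^{-\sigma}$ about $f_0$. Projecting an estimator onto this ball does not increase its loss at any $f_\theta$. Hence $\mathcal R_n(K,0)$ is at least the Bayes risk minus $o(\Lambda^{-2\sigma})$.

**The Bayes risk.** Since $|\psi_i|\ll f_0$, we have $\widetilde\psi_i^{\,2}/\widetilde f_0\ll|\widetilde\psi_i|$. Use (7.3) on $I$, and Lemma 4 with $\delta=1/|\xi|$ outside $I$. The Fisher information of the sample for $\theta_i$ is then

$$n\int\widetilde\psi_i^{\,2}/\widetilde f_\theta\le(1+o(1))\,n\big(\|\widetilde\psi_i\|^2/y_I+O(\Lambda^{-\nu/2})\big)\le(1+o(1))/v_i.$$

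The functions $D^{-1/2}\mathbf 1_It_\xi$ are orthonormal. The $i$th coefficient of $f_\theta$ in this system is affine in $\theta_i$, with slope $\int\chi_It_\xi^2\,\mathrm da+o(1)\ge1-2\eta+o(1)$.

Apply Bessel's inequality, and then apply the van Trees inequality [3] to each coefficient, conditionally on the other parameters. It bounds the Bayes risk of the coefficient below by the squared slope divided by the sum of the sample and prior information. The total Bayes risk is thus at least

$$\frac{(1-2\eta)^2+o(1)}{1+\eta}\sum_i\frac1{v_i^{-1}+p_i^{-1}}=\frac{(1-2\eta)^3+o(1)}{1+\eta}\cdot\frac\kappa n\int_{\eta\Lambda}^\Lambda\vartheta\,x^{b-1}\,\mathrm dx.$$

Let $n\to\infty$ and then $\eta\to0$. The result follows from (7.1). ∎

## References

[1] D. M. Asta. Lower bounds for kernel density estimation on symmetric spaces. arXiv:2403.10480, 2024.

[2] D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry.* American Mathematical Society, Providence, 2001.

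[3] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[4] G. K. Golubev. Nonparametric estimation of smooth probability densities in $L_2$. *Problems of Information Transmission*, 28:44–54, 1992.

[5] A. Grigor'yan. Upper bounds of derivatives of the heat kernel on an arbitrary complete manifold. *Journal of Functional Analysis*, 127:363–389, 1995.

[6] L. R. Haff, P. T. Kim, J.-Y. Koo, and D. St. P. Richards. Minimax estimation for mixtures of Wishart distributions. *Annals of Statistics*, 39(6):3417–3440, 2011.

[7] S. Helgason. *Groups and Geometric Analysis.* Academic Press, London, 1984.

[8] S. Huckemann, P. T. Kim, J.-Y. Koo, and A. Munk. Möbius deconvolution on the hyperbolic plane with application to impedance density estimation. *Annals of Statistics*, 38(4):2465–2498, 2010.

[9] P. Kim and D. Richards. Deconvolution density estimation on spaces of positive definite symmetric matrices. Manuscript, University of Guelph and Penn State University.

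[10] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156:153–201, 1986.

[11] R. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, New York, 1982.

[12] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133, 1980.

[13] B. Tahmasebi and S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868, 2023.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.
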